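# A Short Proof of the Identification of Dynamic Local Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Sojitra and Syrgkanis (2024) that identifies Dynamic Local Average Treatment Effects (LATEs) when encouragements are assigned adaptively and noncompliance is one sided. We derive it from one pointwise identity and two equalities between conditional expectations, with no auxiliary lemma. The same lines cover any number of periods, with or without conditioning on the initial state. A second pointwise identity yields their Always-Treat formula under Staggered Compliance, and shows that the extra ignorability assumption imposed for that formula is unnecessary.

## 1 Introduction

In an adaptive trial with noncompliance, a decision maker repeatedly offers a treatment and chooses each offer in light of what has happened so far. A clinic, for instance, may offer counseling whenever a patient's symptoms worsen. The offers can be randomized, but acceptance cannot, and it may depend on unrecorded causes of the outcome. Noncompliance is one sided when nobody can obtain the treatment without an offer.

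With a single period, the effect of the offer divided by the acceptance rate equals the average effect among those who accept (Bloom, 1984; Imbens and Angrist, 1994). Sojitra and Syrgkanis (2024), henceforth SS, extend this to adaptive trials. Their main theorem identifies the When-to-Treat LATEs, which concern treatment in exactly one period, and a Mixture LATE for each nonzero sequence of offers. They establish its two period, heterogeneous, and many period versions (SS Theorems 1, 2, and 5) in three proofs supported by four lemmas.

We prove all three versions at once, under assumptions implied by theirs. The argument follows a single random variable, the unit's response to a fixed sequence of offers. Among units whose offers have so far matched that sequence, its conditional mean obeys the same recursion as the identifying regressions. No counterfactual states are needed. The ingredients are classical, so the gain for this theorem is one of economy rather than a new principle.

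The gain is larger for the Always-Treat LATE. Our argument applies to any function of the treatments and the outcome, so the separate derivations of SS reduce to an identity checked in two cases. This also removes one of their assumptions. Their secondary result under a cross-period covariance condition follows too, with the condition in the form that their proof uses. Section 6.1 shows that the form matters. We do not revisit their results on nonidentification or estimation.

## 2 Related Literature

We group earlier work by the step of the proof to which it contributes.

For a single period with noncompliance, the observation that untreated units contribute nothing to the effect of an offer is due to Bloom (1984). Identity (7) below is that observation for a vector of treatments. Separating compliance groups by multiplying the outcome by a treatment indicator is familiar from Imbens and Rubin (1997) and Abadie (2003). We use this device for the Always-Treat LATE.

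For many periods without noncompliance, counterfactual means are given by the g-formula of Robins (1986). Deriving it by repeatedly conditioning a fixed counterfactual is standard; see Ding (2023, Theorem 29.1) for two periods. Dawid and Constantinou (2013) treat the backward recursion for general state spaces, and Ying (2022) expresses it through a martingale. Our second step is an argument of this kind, and we give it in full. The theorem of SS contains Bloom's formula (one period) and the g-formula (perfect compliance), so every proof must account for both.

### 2.1 Work on Sequential Encouragements

Pham and Chen (2016) and Picchetti (2026) identify complier effects of treatment sequences when each potential treatment depends only on the current encouragement. SS allow dependence on past encouragements, and theirs is the only earlier proof of their theorem that we know.

The closest antecedent of our Always-Treat argument is Remark 1 of SS. After deriving their formula, they interpret it as the effect of a policy that stops making offers to anyone who declines the first one. We start from that interpretation. Writing the policy's outcome in terms of two fixed sequences of offers turns it into a proof.

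## 3 Notation

We observe $(S_0,Z_1,D_1,S_1,\dots,Z_T,D_T,S_T)$. Encouragements $Z_t$ and treatments $D_t$ are binary, states $S_t$ are random vectors, and $Y=S_T$ is a scalar outcome. The history before period $t$ is $H_t=(Z_{<t},D_{<t},S_{<t})$. Thus $H_1=S_0$, and $H_{T+1}$ is the whole record. In $\{0,1\}^T$, we write $\mathbf 0$ and $\mathbf 1$ for the constant vectors, $e_t$ for the $t$-th unit vector, and $\preceq$ for the coordinatewise order. Relations between random variables hold almost surely.

For an event $B$ with $\Pr(B\mid H)>0$, we have as usual
$$\mathbb E[U\mid H,B]=\mathbb E[U\,\mathbb I_B\mid H]\big/\Pr(B\mid H).$$
Conditional expectation is *local*: if the event $A$ is determined by $H$ and $U=U'$ on $A\cap B$, then $\mathbb E[U\mid H,B]=\mathbb E[U'\mid H,B]$ on $A$. To see this, multiply the numerator by $\mathbb I_A$.

## 4 Multiple Time Period Setting

SS generate the data from a recursive structural model. We need only the following consequence of it.

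**Assumption 1 (Consistency and No Anticipation).** There are potential treatments $D(z)$ and potential outcomes $Y(d)$, for $z,d\in\{0,1\}^T$, with $D=D(Z)$ and $Y=Y(D)$. Moreover, $D_t(z)=D_t(z_{\le t})$ depends only on $z_{\le t}$.

This holds in their model because fixing $Z$ or $D$ at its realized value reproduces the realized recursion, and $D_t$ is computed before any later encouragement is read.

We call
$$R(z)=\big(D(z),\,Y(D(z))\big)$$
the *response* to $z$. Each $Y(D(z))$ is taken to be integrable, as the formulas of SS presuppose.

**Assumption 2 (Sequential Ignorability).** For all $z$ and $t$, $R(Z_{<t},z_{\ge t})$ is independent of $Z_t$ given $H_t$.

SS omit the first $t-1$ treatments from this statement. Those treatments equal $D_{<t}$, which is part of $H_t$, so the two statements are equivalent.

**Assumption 3 (Sequential Overlap).** For all $t$, $0<\Pr\{Z_t=1\mid H_t\}<1$.

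**Assumption 4 (Sequential Relevance).** For all $t$, $\Pr\{D_t(Z_{<t},1)=1\mid H_t\}>0$.

**Assumption 5 (One Sided Noncompliance).** For all $z$, $D(z)\preceq z$.

These five conditions follow from SS Assumptions 1–5 when $T=2$, and from SS Assumptions 9–12 in general.

### 4.1 Estimands

The Dynamic LATE compares a treatment sequence with no treatment, among units who would follow that sequence if offered it. The Mixture LATE averages over all units who would accept at least one offer.

**Definition 1 (Dynamic LATE and Mixture LATE).** For $d,z\ne\mathbf 0$,
$$\tau_d=\mathbb E[Y(d)-Y(\mathbf 0)\mid D(d)=d],\qquad \beta_z=\mathbb E[Y(D(z))-Y(\mathbf 0)\mid D(z)\neq\mathbf 0].$$
The heterogeneous versions $\tau_d(S_0)$ and $\beta_z(S_0)$ also condition on $S_0$. The When-to-Treat LATEs are the $\tau_{e_t}$, and the Always-Treat LATE is $\tau_{\mathbf 1}$.

Relevance serves only to make conditioning events nonnull. Suppose $z_t=1$. Overlap gives the event $\{Z_{<t}=z_{<t}\}$ positive probability given $S_0$, and on that event relevance gives $\Pr\{D_t(z)=1\mid H_t\}>0$. Hence $\Pr\{D(z)\ne\mathbf 0\mid S_0\}>0$.

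## 5 Identification of When-to-Treat and Mixture LATEs

For an observed variable $V$ and a sequence $z$, define the nested regression $G_z[V]$ by
$$f_{T+1}=V,\qquad f_t=\mathbb E[f_{t+1}\mid H_t,Z_t=z_t]\quad(t=T,\dots,1),\qquad G_z[V]=f_1. \tag{1}$$
This is a function of $S_0$ determined by the distribution of the data. For $T=2$,
$$G_z[V]=\mathbb E\big[\,\mathbb E[V\mid S_0,S_1,D_1,Z=z]\;\big|\;S_0,Z_1=z_1\big].$$

The following statement contains SS Theorems 1, 2, and 5.

**Theorem 1 (Identification of Dynamic LATEs).** *Let Assumptions 1–5 hold.*

*(i) For $z\neq\mathbf 0$ and $d\in\{e_1,\dots,e_T\}$,*
$$\beta_z=\frac{\mathbb E[Y(D(z))]-\mathbb E[Y(D(\mathbf 0))]}{1-\Pr\{D(z)=\mathbf 0\}},\qquad \tau_d=\frac{\mathbb E[Y(D(d))]-\mathbb E[Y(D(\mathbf 0))]}{\Pr\{D(d)=d\}}. \tag{2}$$
*Conditioning every term on $S_0$ gives $\beta_z(S_0)$ and $\tau_d(S_0)$.*

*(ii) For every $z$ and every measurable $\varphi$ with $|\varphi(d,y)|\le 1+|y|$,*
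$$\mathbb E[\varphi(R(z))\mid S_0]=G_z[\varphi(D,Y)]. \tag{3}$$
*In particular, for all $z$ and $d$,*
$$\mathbb E[Y(D(z))\mid S_0]=G_z[Y],\qquad \Pr\{D(z)=d\mid S_0\}=G_z[\mathbb I\{D=d\}],$$
*and averaging over $S_0$ identifies every term on the right sides of (2).*

The proof is in Appendix A.1.

**Comparison with the original argument.** Part (i) rests on the same observation in both proofs. For the counterfactual means, SS first pass through counterfactual states to match $Y(D(z))$ with the outcome of an intervention on $Z$. They then use a chain of seven equalities for two periods, and an induction over the changing counterfactuals $V(Z_{\le t},z_{>t})$ for many periods. We skip the matching step and keep one counterfactual throughout. Consistency is then used once, at the last period, and the recursion takes two equalities.

## 6 Identifying the Always-Treat LATE

Let $T\ge2$. The freedom to choose $\varphi$ in (3) lets us isolate the units who accept the first offer. Define the observable functions of $S_0$
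$$p=\Pr\{D_1=1\mid S_0,Z_1=1\},\qquad q_d=G_{\mathbf 1}[\mathbb I\{D=d\}],$$
$$\Gamma=G_{\mathbf 1}[D_1Y]+G_{e_1}[(1-D_1)Y]-G_{\mathbf 0}[Y]. \tag{4}$$

SS consider two restrictions on these units. Under the first, they accept every later offer. Under the second, their later acceptance is uncorrelated with the effect of the first treatment.

**Assumption 6 (Staggered Compliance).** $\Pr\{D_{>1}(\mathbf 1)=\mathbf 1_{>1}\mid S_0,Z_1=1,D_1=1\}=1$.

**Assumption 7 (Cross-Period Uncorrelatedness).** $T=2$ and
$$\operatorname{Cov}\big(Y(1,0)-Y(0,0),\,D_2(1,1)\;\big|\;S_0,\,D_1(1)=1\big)=0.$$

**Theorem 2 (Always-Treat LATE).** *Under Assumptions 1–5,*
$$\mathbb E[Y(D(\mathbf 1))-Y(\mathbf 0)\mid S_0,D_1(1)=1]=\Gamma/p. \tag{5}$$

*(i) If Assumption 6 also holds, then $\tau_{\mathbf 1}(S_0)=\Gamma/p$ and $\tau_{\mathbf 1}=\mathbb E[\Gamma]/\mathbb E[p]$.*

*(ii) If instead Assumption 7 holds, then*
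$$\tau_{11}(S_0)=\frac{\Gamma-q_{10}\,\tau_{10}(S_0)}{q_{11}},\qquad \tau_{11}=\frac{\mathbb E[\Gamma-q_{10}\,\tau_{10}(S_0)]}{\mathbb E[q_{11}]}. \tag{6}$$

The proof is in Appendix A.2. SS obtain these formulas by identifying three conditional means separately and recombining them. For one of the three, they assume that $(Y(d),D_1(z_1))$ is independent of $Z_1$ given $S_0$ (SS Assumptions 8 and 14). Theorem 2 does not need that assumption.

To recover their expressions, write $f_t^z$ for the iterates in (1) with $V=Y$. The variable $D_1$ factors out of every regression with $t\ge2$, and $f_2^{e_1}=f_2^{\mathbf 0}$. Therefore
$$\begin{aligned}\Gamma&=\mathbb E[D_1f_2^{\mathbf 1}+(1-D_1)f_2^{\mathbf 0}\mid S_0,Z_1=1]-f_1^{\mathbf 0}\\&=f_1^{\mathbf 1}-f_1^{\mathbf 0}-\mathbb E[(1-D_1)(f_2^{\mathbf 1}-f_2^{\mathbf 0})\mid S_0,Z_1=1].\end{aligned}$$
The first line gives SS Lemmas 1 and 2, and the second gives SS Theorem 6. Dividing the numerator and denominator of $\tau_{11}(S_0)$ by $p=q_{10}+q_{11}$ gives the formula in SS Theorem 3.

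### 6.1 The Conditioning Event in Assumption 7

SS state their covariance condition given $S_0$ and $\{Z_1=1,D_1=1\}$. Their proof applies it given $S_0$ and $\{D_1(1)=1\}$, as in our Assumption 7. The two versions agree if $Z_1$ is independent of all the responses *jointly* given $S_0$, as it is when the first offer is randomized. Ignorability for each $z$ separately is not enough.

For an example, take constant states and independent fair binary variables $U,B,B',Z_2$, and let $Z_1=U$. Set
$$D_1(z_1)=z_1,\qquad D_2(0,z_2)=z_2,\qquad D_2(1,z_2)=z_2B,$$
$$Y(0,0)=UB'+(1-U)B,\qquad Y(d)=0\quad\text{for }d\ne(0,0).$$
Each of $B$ and $Y(0,0)$ is independent of $Z_1$, and no response involves both. Assumptions 1–5 hold, as does SS Assumption 8. Given $Z_1=1$, the covariance is $\operatorname{Cov}(-B',B)=0$, so the version stated by SS holds too.

Here $\Gamma=\tau_{10}=-1/2$ and $q_{10}=q_{11}=1/2$, so (6) would give $-1/2$. The true value is $\tau_{11}=-\mathbb E[Y(0,0)\mid B=1]=-3/4$. This issue affects neither their main theorem nor their results under Staggered Compliance.

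## Appendix A Proofs

### A.1 Proof of Theorem 1

*Part (i).* One Sided Noncompliance gives $D(\mathbf 0)=\mathbf 0$, so
$$Y(D(z))-Y(D(\mathbf 0))=\big(Y(D(z))-Y(\mathbf 0)\big)\,\mathbb I\{D(z)\ne\mathbf 0\}. \tag{7}$$
Take expectations, given $S_0$ or not, and divide by the corresponding probability of $\{D(z)\neq\mathbf 0\}$. This gives the formulas for $\beta_z$. If $z=d=e_t$, then $D(d)\in\{\mathbf 0,d\}$. The event is then $\{D(d)=d\}$, and the same ratios give $\tau_d$.

*Part (ii).* Fix $z$, let $f_t$ be the iterates in (1) for $V=\varphi(D,Y)$, and put
$$X=\varphi(R(z)),\qquad M_t=\mathbb E[X\mid H_t],\qquad A_t=\{Z_{<t}=z_{<t}\}.$$
For $t\le T$, on $A_t$,
$$M_t\overset{(a)}{=}\mathbb E[X\mid H_t,Z_t=z_t]\overset{(b)}{=}\mathbb E[M_{t+1}\mid H_t,Z_t=z_t], \tag{8}$$
where $(a)$ uses ignorability and locality, since $R(z)=R(Z_{<t},z_{\ge t})$ on $A_t$, and $(b)$ uses the tower rule.

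On $A_{T+1}=\{Z=z\}$, consistency gives $X=V$, so $M_{T+1}=f_{T+1}$ there. Since $A_{t+1}=A_t\cap\{Z_t=z_t\}$, comparing (1) with (8) shows that $f_{t+1}=M_{t+1}$ on $A_{t+1}$ implies $f_t=M_t$ on $A_t$. The event $A_1$ is the whole sample space, so $f_1=M_1$, which is (3). ∎

Run for all $z$ together, this induction also shows that each $f_t$ is integrable, so (1) is well defined. Indeed, $f_t$ does not depend on $z_{<t}$, and the finitely many events $A_t$ obtained by varying $z_{<t}$ cover the sample space.

### A.2 Proof of Theorem 2

Let $C=D_1(1)$, the first coordinate of both $D(\mathbf 1)$ and $D(e_1)$. Since $D_1=C$ on $\{Z_1=1\}$, ignorability and relevance give $p=\mathbb E[C\mid S_0]>0$. We claim that
$$C\,Y(D(\mathbf 1))+(1-C)\,Y(D(e_1))-Y(D(\mathbf 0))=C\,\big(Y(D(\mathbf 1))-Y(\mathbf 0)\big). \tag{9}$$
For $C=1$ this follows from $D(\mathbf 0)=\mathbf 0$. For $C=0$ we also have $D(e_1)=\mathbf 0$, and both sides vanish.

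Apply (3) to the three terms on the left, with $\varphi(d,y)$ equal to $d_1y$, $(1-d_1)y$, and $y$, respectively. By (4),
$$\Gamma=\mathbb E\big[C\,\big(Y(D(\mathbf 1))-Y(\mathbf 0)\big)\mid S_0\big]. \tag{10}$$
Dividing by $p$ proves (5).

*Part (i).* The event $\{C=1,\ D(\mathbf 1)\ne\mathbf 1\}$ has probability zero given $S_0$ and $Z_1=1$, by Assumption 6. It is determined by $R(\mathbf 1)$, so ignorability makes it a null event. Thus $C=\mathbb I\{D(\mathbf 1)=\mathbf 1\}$. Now (10) reads $\Gamma=p\,\tau_{\mathbf 1}(S_0)$, and its expectation reads $\mathbb E[\Gamma]=\mathbb E[p]\,\tau_{\mathbf 1}$.

*Part (ii).* By (3), $q_d=\Pr\{D(\mathbf 1)=d\mid S_0\}$. Splitting (10) according to the value of $D_2(1,1)$ gives
$$\begin{aligned}\Gamma={}&\mathbb E\big[\mathbb I\{D(\mathbf 1)=\mathbf 1\}\,(Y(1,1)-Y(0,0))\mid S_0\big]\\&+p\;\mathbb E\big[(1-D_2(1,1))\,(Y(1,0)-Y(0,0))\mid S_0,C=1\big].\end{aligned}$$
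Assumption 7 factors the last expectation. Since $\{C=1\}=\{D(1,0)=(1,0)\}$, the second line equals $q_{10}\,\tau_{10}(S_0)$. Also,
$$q_{11}\ge\Pr\{Z_1=1,\ D_1=1,\ D_2(Z_1,1)=1\mid S_0\}>0$$
by overlap, $p>0$, and relevance. Subtracting $q_{10}\,\tau_{10}(S_0)$ and dividing by $q_{11}$ gives the first formula in (6). Taking expectations before dividing, now by $\mathbb E[q_{11}]$, gives the second. ∎
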